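\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KI}{\mathit{KI}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\Fprod}{\F_{\mathrm{prod}}}
\newcommand{\Fiid}{\F_{\mathrm{iid}}}
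\newcommand{\Rin}{R_{\in}}

\title{Data Reconstruction: When Security, Extraction\\ and Differential Privacy Agree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohen et al.\ approach data reconstruction from two sides. Their \emph{Narcissus resiliency} is a sufficient condition for protection, and their \emph{extraction}, measured by Kolmogorov complexity, is sufficient evidence of a breach. We give conditions under which the two sides meet, and show that for verbatim reconstruction they meet at differential privacy (DP). Our results concern finite domains and computationally unbounded attackers that may abstain.
\begin{itemize}
\item For every reconstruction relation, resiliency with parameter $\eps$ under all data distributions is equivalent, up to logarithmic terms, to the following: for each individual dataset and each simple set of admissible answers, the output is unlikely to make more than $\eps/\ln 2$ bits extractable. This covers extractors chosen with full knowledge of the dataset.
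\item Suppose a mechanism is $(\eps,\delta)$-resilient to verbatim reconstruction of one of its $n$ records under all product distributions. Then on every input it is within statistical distance $3n\delta$ of an $(\eps+O(\log(n/\delta)),\delta)$-DP mechanism. The converse holds with similar losses.
\item If the mechanism is resilient only under i.i.d.\ distributions, and $\eps\ge1$, then its output on i.i.d.\ data can be simulated to within $3n\delta+\eta$ under \emph{pure} DP with the \emph{same} $\eps$. The sample size is polynomial in $n$, $1/\eta$ and the length of a record, and does not depend on $\eps$. For $\delta$ between $2/n$ and $1/12$ and large $\eps$, the worst-case loss in the privacy parameter is a factor of $\Theta(\delta n)$.
\end{itemize}
\end{abstract}

\section{Introduction}

Preventing reconstruction of the training data is among the weakest things one can ask of a data analysis. It seems much weaker than differential privacy \cite{DMNS06}: a mechanism may reveal a hundred exact bits of a long document and still leave nobody able to reproduce the document.

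Cohen, Kaplan, Mansour, Moran, Nissim, Stemmer and Tsfadia \cite{CKM+25} asked what reconstruction is, and left open whether an exact answer exists. They proposed to ``sandwich'' the concept between a security definition and a criterion for successful attacks. The first concerns a mechanism applied to random data. The second concerns one dataset and one output, with no distribution in sight. Their link between the two goes in one direction, in general changes the reconstruction relation, and excludes attackers who look at the training data. This leaves two questions.

\begin{question}\label{q:meet}
Do the two sides of the sandwich measure the same quantity?
\end{question}

\begin{question}\label{q:dp}
Is there any way to prevent reconstruction other than differential privacy with a large $\eps$?
\end{question}

We address these questions in Sections~\ref{sec:introExt} and~\ref{sec:introDP}. Throughout, all domains are finite, $\log$ is the binary logarithm, and $\TV$ is statistical distance.

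\subsection{Resiliency versus extraction}\label{sec:introExt}

A mechanism $\M$ maps a dataset $S\in\cS$ to an output $y\in\Y$ with probability $\M(y|S)$. A relation $R$ says which answers $z\in\Z$ count as reconstructions of $S$, and we write $R_S=\{z: R(S,z)=1\}$. Attackers are computationally unbounded. As in \cite[Appendix~A]{CKM+25}, they may abstain by answering $\bot$, which reconstructs nothing.

\begin{definition}[Narcissus resiliency \cite{CKM+25}]\label{def:narc}
Let $\F$ be a family of distributions over $\cS$. The mechanism $\M$ is \emph{$(\eps,\delta,\F)$-$R$-resilient} if for every $\D\in\F$ and every attacker $\A$,
\[
\Pr[R(S,z)=1]\le e^{\eps}\Pr[R(T,z)=1]+\delta,
\]
where $S,T\leftarrow\D$ are independent and $z\leftarrow\A(\M(S))$.
\end{definition}

For a nonempty set $B$ of strings, let $K(B)$ be the length of a shortest deterministic program that prints a member of $B$, in a fixed optimal universal language. Let $K(B|y)$ be the same for programs that receive $y$. The \emph{extractable information} of \cite{CKM+25} is
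\[
\KI(B;y)=K(B)-K(B|y),
\]
applied to $B=R_S$. We set $\KI(\emptyset;y)=0$.

In statements that involve $K$, the probabilities of $\M$ and the parameters $\delta,\eta$ are rational, and $\eps=k\ln2$ for an integer $k\ge0$. All programs receive, as an auxiliary input, a fixed description of $\M$, $R$ and these parameters. Withholding the description changes each complexity by at most a constant multiple of its length.

\subsubsection{Admissible answers}

As they stand, the two notions differ, because a single trivial answer makes $K(R_S)$ small.

\begin{example}
Let $S=(x_1,x_2)$ consist of two $d$-bit records, and let $R_S=\{x_1,x_2\}$. Let $\M$ output $x_2$ if $x_1=0^d$, and a fixed symbol otherwise. Then $\KI(R_S;y)=O(1)$ always. Yet if $x_1=0^d$ and $x_2$ is uniform, the attacker that repeats $y$ succeeds with probability $1$, against a baseline of at most $2^{1-d}$.
\end{example}

This is the ``Mona Lisa'' problem that motivated Definition~\ref{def:narc}, now appearing on the other side of the sandwich. To remove it, we let the attacker declare a set $W\subseteq\Z$ of admissible answers, and charge it $K(W)$. In this charge, $K(W)$ denotes the complexity of the entire list $W$.

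\subsubsection{The two sides meet}

\begin{theorem}\label{thm:sandwich}
There is a constant $c$ such that the following holds. Let $\cS$ and $\Z$ consist of strings of length at most $\ell$, where $\ell\ge2$. Let $R$ be any relation, let $\F$ be the family of all distributions over $\cS$, and let $\eta\in(0,1)$.
\begin{enumerate}
\item If $\M$ is $(k\ln2,\delta,\F)$-$R$-resilient, then for every $S\in\cS$ and $W\subseteq\Z$,
\[
\Pr_{y\leftarrow\M(S)}\big[\KI(R_S\cap W;y)>k+K(W)+c\log(\ell/\eta)\big]\le\delta+\eta .
\]
\item Otherwise, there are $S\in\cS$ and $W\subseteq\Z$ with $K(W)\le c$ such that
\[
\Pr_{y\leftarrow\M(S)}\big[\KI(R_S\cap W;y)\ge k-\log(1/\eta)-c\big]>\delta-\eta .
\]
\end{enumerate}
\end{theorem}

For the family of all distributions, then, the answer to Question~\ref{q:meet} is yes: $\eps/\ln 2$ is the number of extractable bits, and $\delta$ is the probability of exceeding it.

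A shortest program may be chosen after seeing both $S$ and $y$. So for this family, the first item also removes the limitation discussed in \cite[Section~3.1]{CKM+25}, namely attacks that search the training data for a good prompt. Simply guessing such a program would multiply $\delta$ by a factor exponential in its length. Theorem~\ref{thm:sandwich} has no such loss.

\subsection{Resiliency versus differential privacy}\label{sec:introDP}

We now take $S=(x_1,\dots,x_n)\in\X^n$ and consider \emph{verbatim reconstruction}: $\Rin(S,z)=1$ if and only if $z$ is one of the records of $S$. Let $\Fprod$ be the family of all product distributions over $\X^n$, and $\Fiid$ the family of all i.i.d.\ distributions. Recall that $\M$ is $(\eps,\delta)$-DP if $\Pr[\M(S)\in E]\le e^\eps\Pr[\M(S')\in E]+\delta$ for all events $E$ and all $S,S'$ that differ in one record. \emph{Pure} $\eps$-DP is the case $\delta=0$.

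Our interest is in $\eps\gg\log(n/\delta)$. This is the natural regime for long records: one tolerates a leak of a hundred bits but does not ask for a failure probability of $2^{-100}$. The known route from reconstruction bounds back to DP uses two-point priors and multiplies the additive error by about $e^\eps$ \cite{BCH22}. In this regime it gives nothing.

\subsubsection{Independent records}

Let $S_{-i}$ be $S$ with its $i$th entry blanked out. The following quantity is the largest number of bits that $y$ saves in describing one record, given the others:
\[
\Ext(S,y)=\max_{i}\big\{K(x_i\,|\,S_{-i})-K(x_i\,|\,y,S_{-i})\big\}.
\]

\begin{theorem}\label{thm:three}
Let $\X=\{0,1\}^d$, let $\M$ be a mechanism on $\X^n$, and let $0<\delta<1/2$.
\begin{enumerate}
\item If $\M$ is $(\eps,\delta,\Fprod)$-$\Rin$-resilient, then there is an $(\eps+\ln(16n^2/\delta^3),\delta)$-DP mechanism $\M'$ on $\X^n$ with $\TV(\M(S),\M'(S))\le3n\delta$ for every $S$.
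\item If some $(\eps,\delta)$-DP mechanism $\M'$ has $\TV(\M(S),\M'(S))\le\rho$ for every $S$, then $\M$ is $(\eps+\ln(n/\delta),\rho+2n\delta,\Fprod)$-$\Rin$-resilient.
\item If $\M$ is $(k\ln2,\delta,\Fprod)$-$\Rin$-resilient, then $\Pr[\Ext(S,\M(S))>k+O(\log(nd/\delta))]\le2n\delta$ for every $S$.
\item If $\Pr[\Ext(S,\M(S))>k]\le\delta$ for every $S$, then $\M$ is $(k\ln2+O(\log(n/\delta)),2\delta,\Fprod)$-$\Rin$-resilient.
\end{enumerate}
\end{theorem}

Thus three properties of a mechanism coincide, up to logarithmically many bits and factors of $O(n)$ in $\delta$: resisting reconstruction, admitting no extraction, and being statistically close to DP. A failure of DP need not come with a serious attack. By Theorem~\ref{thm:three}, being \emph{far} from every DP mechanism with a large $\eps$ does come with one.

Resiliency does not compose in general \cite{CKM+25}, but in this setting it does. By the first two items and basic composition of DP, the joint release of $q$ mechanisms, each $(\eps,\delta,\Fprod)$-$\Rin$-resilient, is $(q\eps+O(q\log(n/\delta)),5qn\delta,\Fprod)$-$\Rin$-resilient.

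\subsubsection{I.i.d.\ records: pure privacy with the same parameter}

The mechanism $\M'$ in Theorem~\ref{thm:three} cannot in general be made purely private.\footnote{Let $\M(x,x')$ output $x$ if $x=x'$, and a fixed symbol otherwise. Given one record, the output takes two values, so $\M$ is $(\ln(4/\delta),\delta,\Fprod)$-$\Rin$-resilient by Lemma~\ref{lem:rare}. A pure $\eps'$-DP mechanism within distance $1/2$ of $\M$ on all inputs must output every $x$ with probability at least $e^{-2\eps'}/2$. Hence $e^{2\eps'}\ge|\X|/2$.} For statistical problems, however, we may use more samples. We then obtain a stronger privacy guarantee from a weaker assumption.

\begin{theorem}\label{thm:pure}
Let $\M$ be an $(\eps,\delta,\Fiid)$-$\Rin$-resilient mechanism on $\X^n$. For every $s\in[n]$ and $\eta\in(0,1/2)$ there is a pure $\eps'$-DP mechanism $\M'$ on $m=\mathrm{poly}(n,\log|\X|,1/\eta)$ records, with
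\[
\eps'=(2s-1)\big(\eps+O(\log(n/\eta))\big),
\]
such that for every distribution $\D$ over $\X$,
\[
\TV\big(\M'(\D^m),\M(\D^n)\big)\le \frac{3n\delta}{s}+\eta .
\]
The polynomial does not depend on $\eps$. If $s=1$ and $\eps\ge1$, one can take $\eps'=\eps$. Conversely, every pure $\eps$-DP mechanism is $(\eps,0,\Fiid)$-$\Rin$-resilient.
\end{theorem}

A statistical task specifies, for each $\D$, a set of acceptable outputs. Theorem~\ref{thm:pure} answers Question~\ref{q:dp} for all such tasks. When $\eps\ge1$ and $\delta\ll1/n$, resiliency to verbatim reconstruction and pure DP, with the same $\eps$, solve the same tasks with polynomially many samples. Removing a large $\eps$ by subsampling would cost a factor of about $e^\eps$ in the sample size, and the theorem avoids this cost.

For $2/n\le\delta\le1/12$, taking $s=\lceil12\delta n\rceil$ and $\eta=1/4$ gives error at most $1/2$ with $\eps'=O(\delta n(\eps+\log n))$. For large $\eps$ this loss is necessary, even for approximate DP.

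\begin{theorem}\label{thm:tight}
Let $1\le s<n$, let $q\ge2n$ be prime, and set $\X=\mathbb{F}_q^s$, $\eps=4\ln q$ and $\delta=2s/n$. There is an $(\eps,\delta,\Fiid)$-$\Rin$-resilient mechanism $\M$ on $\X^n$ with the following property. If $\M'$ is $(\eps',\frac1{10m})$-DP on $m\ge n$ records and $\TV(\M'(\D^m),\M(\D^n))\le1/2$ for every $\D$, then
\[
\eps'\ge \frac{\delta n\,\eps}{8}-n\ln(10m^2)-\ln4 .
\]
\end{theorem}

\subsubsection{Limitations}

Neither our attackers nor our private mechanisms are efficient, and the polynomial in Theorem~\ref{thm:pure} is large. We do not make extraction efficiently verifiable, which is impossible under cryptographic assumptions \cite{CKM+25}. Our proofs use resiliency under a whole family of distributions, and they do not apply to resiliency under a single distribution or a single Bayesian prior \cite{KMNS25}.

\subsection{Additional related works}

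\paragraph{From privacy to reconstruction bounds.}
Protection against reconstruction is a standard justification for a large $\eps$ \cite{BDF+18,BCH22}. Recent works sharpen this implication, including for Narcissus resiliency and for extraction \cite{KGK+25,Swa25,CXY26}. Cairney-Leeming, Bombari and Mondelli \cite{CBM26} locate a transition where the privacy budget matches the entropy of the target. Our results mainly concern the reverse implication, for arbitrary mechanisms. The closest earlier result in that direction is the two-point argument of Balle, Cherubin and Hayes \cite{BCH22}. Cuff and Yu \cite{CY16} relate DP to the mutual information between the output and one record given the others, a Shannon analogue of $\Ext$.

\paragraph{Equivalences for statistical tasks.}
Bun et al.\ \cite{BGH+23} relate DP to replicability and amplify $\delta$ when $\eps=O(1)$. Blanc, Pires and Pitassi \cite{BPP25} derive DP from axioms that include strong composition. Theorem~\ref{thm:pure} assumes no composition property and keeps track of an arbitrarily large $\eps$.

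\paragraph{Techniques.}
We repeatedly replace a distribution by the uniform distribution on a sample from it. Kaplan et al.\ \cite{KMNS25} and Levi and Dagan \cite{LD26} use this device to turn membership tests into reconstruction. Covering an enumerable family online is a method of Vereshchagin and Vit\'anyi \cite{VV10} in algorithmic rate-distortion theory. The proof of Theorem~\ref{thm:pure} uses randomized response \cite{War65}, the entropy argument for removing correlations by conditioning \cite{RT12}, and an aggregation step in the spirit of \cite{NRS07}.

\section{Two properties of Narcissus resiliency}

Definition~\ref{def:narc} is linear in the attacker, so it suffices to consider deterministic attackers. Call an answer $z$ \emph{$\tau$-rare} for $\D$ if $\Pr_{T\leftarrow\D}[R(T,z)=1]\le\tau$.

\begin{lemma}[Only rare answers matter]\label{lem:rare}
If $\D$ and $\A$ violate the inequality of Definition~\ref{def:narc}, then with probability greater than $\delta$ the answer $z$ is $e^{-\eps}$-rare and lies in $R_S$.
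\end{lemma}

\begin{proof}
Since $T$ is independent of $z$, we have $\Pr[z\text{ is not }e^{-\eps}\text{-rare}]\le e^\eps\Pr[R(T,z)=1]$. Subtract this from the violated inequality.
\end{proof}

The next lemma shows that security against one guess implies security against a long list of guesses, without multiplying $\delta$.

\begin{lemma}[Lists]\label{lem:list}
Let $\M$ be $(\eps,\delta,\F)$-$R$-resilient, where $\F$ contains all distributions over $\cS$. Let $\D$ be a distribution over $\cS$, and let $L(y)\subseteq\Z$ satisfy $\Pr_{T\leftarrow\D}[L(y)\cap R_T\ne\emptyset]\le w$ for every $y$. Then for every integer $N\ge1$,
\[
\Pr_{S\leftarrow\D,\;y\leftarrow\M(S)}[L(y)\cap R_S\ne\emptyset]\le\delta+e^\eps/N+Nw .
\]
\end{lemma}

\begin{proof}
Draw $S_1,\dots,S_N\leftarrow\D$ independently, a uniform $J\in[N]$, and $y\leftarrow\M(S_J)$. Consider the attacker that knows $S_1,\dots,S_N$ and outputs the first $z\in L(y)$ that lies in $R_{S_j}$ for exactly one $j$. If there is none, it abstains.

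For fixed $S_1,\dots,S_N$, this is an attack on their empirical distribution, with baseline at most $1/N$. So it succeeds with probability at most $\delta+e^\eps/N$. On the other hand, it succeeds whenever $L(y)$ meets $R_{S_J}$ and no other $R_{S_j}$. Given $J$, the other datasets are independent of $y$, so $L(y)$ meets one of the other sets with probability at most $Nw$.
\end{proof}

\section{Narcissus resiliency as the absence of extraction}

We use the online set cover theorem of Alon et al.\ \cite{AAA+09}. There is a deterministic algorithm that is given a system of $m_1\ge 2$ sets on $m_2\ge 2$ elements, and then receives coverable elements one at a time. It covers each element on arrival and never discards a set. The number of sets it selects is at most $O(\log m_1\log m_2)$ times the size of a smallest cover of the elements received.

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
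\emph{Item 1.} Every answer has complexity at most $\ell+O(1)$. So we may assume that $K(W)\le\ell+O(1)$, and also that $\delta+\eta<1$. For an integer $0\le a\le\ell+O(1)$, define
\[
L_a(y)=\{z\in W:K(z|y)\le a\},\qquad
\cB_a=\Big\{S:\Pr_{y\leftarrow\M(S)}[L_a(y)\cap R_S\ne\emptyset]>\delta+\eta\Big\}.
\]
Then $|L_a(y)|<2^{a+1}$. Let $N=\lceil2^{k+1}/\eta\rceil$ and $\beta=\eta/(2^{a+2}N)$.

We claim that for every distribution $\D$ over $\cB_a$, some $z\in W$ satisfies $\Pr_{T\leftarrow\D}[R(T,z)=1]\ge\beta$. Otherwise Lemma~\ref{lem:list} applies to $L_a$ with $w=\eta/(2N)$. It gives $\Pr[L_a(y)\cap R_S\neq\emptyset]\le\delta+\eta$ for $S\leftarrow\D$, contradicting the definition of $\cB_a$.

Apply the claim repeatedly to the uniform distribution on the datasets not yet covered. As $|\cS|<2^{\ell+1}$, we find that $O(\ell/\beta)$ of the sets $\{S:R(S,z)=1\}$, $z\in W$, cover $\cB_a$.

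We cannot compute $\cB_a$. But given $W$ and $a$ we can enumerate it, by running all programs of length at most $a$ on all $y$ in parallel. Feed this enumeration to the online set cover algorithm. It selects $O(\ell^3/\beta)$ answers, and every $S\in\cB_a$ is reconstructed by one of them. A selected answer is specified by $W$, $a$ and its position in the order of selection. Hence
\begin{equation}\label{eq:cover}
K(R_S\cap W)\le a+k+K(W)+O(\log(\ell/\eta))\qquad\text{for all }S\in\cB_a .
\end{equation}

Now fix $S$ with $R_S\cap W\ne\emptyset$, and let $a\le \ell+O(1)$ be the least integer with $S\in\cB_a$. By minimality, $K(R_S\cap W\,|\,y)\ge a$ except with probability at most $\delta+\eta$. Together with~\eqref{eq:cover}, this proves the item.

\emph{Item 2.} By continuity, resiliency is violated by some rational distribution $\D$ and deterministic attacker $\A$. Take the first such pair found by exhaustive search, and let $W$ be the set of answers that are $2^{-k}$-rare for $\D$. Then $K(W)=O(1)$, and $K(\A(y)|y)=O(1)$ for all $y$. By Lemma~\ref{lem:rare}, $\A(y)\in R_S\cap W$ with probability greater than $\delta$.

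Let $j=\lfloor k-\log(1/\eta)\rfloor$. Fewer than $2^j$ answers have complexity below $j$. So $R_S\cap W$ contains such an answer with probability at most $2^{j-k}\le\eta$. Thus $\KI(R_S\cap W;y)\ge j-O(1)$ with probability greater than $\delta-\eta$ over $S\leftarrow\D$ and $y$. The same then holds for some fixed $S$.
\end{proof}

\section{Narcissus resiliency as differential privacy}

Call $u=S_{-i}$ a \emph{context}, and write $(u,x)$ for the dataset obtained by filling its blank with $x$. Every distribution over the completions of a fixed context is a product distribution. Lemma~\ref{lem:list} and Theorem~\ref{thm:sandwich} therefore apply within each context.

\begin{lemma}[A reference distribution]\label{lem:ref}
Let $\M$ be $(\eps,\delta,\Fprod)$-$\Rin$-resilient, where $0<\delta<1/2$, and let $\Lambda=8ne^\eps/\delta^2$. For every context $u$ there is a distribution $\nu_u$ over $\Y$ such that
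\[
\sum_y\big(\M(y|u,x)-\Lambda\nu_u(y)\big)_+\le2\delta\qquad\text{for every }x\in\X .
\]
\end{lemma}

\begin{proof}
The left side is convex and continuous in $\nu_u$. By the minimax theorem, it suffices to find, for each distribution $\D$ over $\X$, some $\nu$ that satisfies the bound on average over $x\leftarrow\D$.

Take $\nu(y)=\E_{x\leftarrow\D}\M(y|u,x)$, and let $H(y)=\{x:\M(y|u,x)>\Lambda\nu(y)\}$. The average in question is at most $\Pr[x\in H(y)]$, where $y\leftarrow\M(u,x)$. By Markov's inequality, $\D(H(y))\le1/\Lambda$. In particular, the records of $u$ that belong to some $H(y)$ have total mass at most $n/\Lambda$. Let $L(y)$ be $H(y)$ without the records of $u$. Lemma~\ref{lem:list} with $N=\lceil2e^\eps/\delta\rceil\le3e^\eps/\delta$ gives
\[
\Pr[x\in H(y)]\le\delta+e^\eps/N+(N+n)/\Lambda\le2\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
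\emph{Item 1.} Let $f(y|S)=\min\{\M(y|S),\min_i\Lambda\nu_{S_{-i}}(y)\}$. By Lemma~\ref{lem:ref}, $\sum_yf(y|S)\ge1-2n\delta$. Define
\[
\M'(y|S)=(1-\delta)f(y|S)+\frac{\delta}{2n}\sum_{i=1}^n\nu_{S_{-i}}(y),
\]
and put the remaining probability, which is at least $\delta/2$, on a new output $\bot$. Then $\TV(\M(S),\M'(S))\le3n\delta$. If $S$ and $S'$ differ only in entry $i$, they share the context $u=S_{-i}$. So for $E\subseteq\Y$,
\[
\M'(E|S)\le\Lambda\nu_u(E)+\delta\le\frac{2n\Lambda}{\delta}\,\M'(E|S')+\delta .
\]
The probabilities of $\bot$ differ by a factor of at most $2/\delta$. Finally, $2n\Lambda/\delta=16n^2e^\eps/\delta^3$.

\emph{Item 2.} Fix $\D=\D_1\times\dots\times\D_n$ and an attacker, and let $\tau=\delta e^{-\eps}/n$. A $\tau$-rare answer has $\D_i(z)\le\tau$ for all $i$. Run the attacker on $\M'(S)$, and compare with the run in which $x_i$ is replaced by a fixed record. This shows that $\Pr[z=x_i\text{ and }z\text{ is }\tau\text{-rare}]\le e^\eps\tau+\delta$. So on $\M(S)$, the attacker finds a $\tau$-rare record of $S$ with probability at most $\rho+\delta+n\delta$. Apply Lemma~\ref{lem:rare}.

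\emph{Item 3.} Fix $i$ and let $u=S_{-i}$. If $x_i$ occurs in $u$, then $K(x_i|u)\le\log n+O(1)$. Otherwise, apply Item~1 of Theorem~\ref{thm:sandwich} to the mechanism $x\mapsto\M(u,x)$, with $u$ added to the auxiliary input and $\eta=\delta$. Take $W$ to be the set of records not in $u$. Then $K(W)=O(1)$ and $R_S\cap W=\{x_i\}$. A union bound over $i$ completes the proof.

\emph{Item 4.} Let $k'=k+\lceil\log(n/\delta)\rceil+b$ for a large constant $b$, and suppose that $\M$ is not $(k'\ln2,2\delta,\Fprod)$-$\Rin$-resilient. Exhaustive search finds a violating rational product distribution and a deterministic attacker $\A$. Thus $K(\A(y)|y,u)=O(\log b)$ for all $y$ and $u$.

By Lemma~\ref{lem:rare}, with probability greater than $2\delta$ there is an $i$ with $\A(y)=x_i$ and $\D_i(x_i)\le2^{-k'}$. For each $i$, by independence,
\[
\Pr\big[\D_i(x_i)\le2^{-k'}\text{ and }K(x_i|S_{-i})<k+b\big]\le2^{k+b-k'}\le\delta/n .
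\]
Hence $\Ext(S,y)\ge k+b-O(\log b)>k$ with probability greater than $\delta$, a contradiction.
\end{proof}

\section{Pure differential privacy from resiliency on i.i.d.\ data}

We prove Theorem~\ref{thm:pure} in three steps. First we show that, after subsampling, the output rarely says much about one record given all the others. Next we turn this into pure DP when the data distribution is known. Finally we remove the need to know it.

Throughout this section, $\M$ is $(\eps,\delta,\Fiid)$-$\Rin$-resilient and $|\X|\ge2$. We may assume that $\M$ ignores the order of its input, since shuffling an i.i.d.\ input does not change the joint law of the output and the set of records. Set
\[
\gamma=\frac{\eta}{26n},\qquad t=\Big\lceil\frac{n^2}{\gamma}\Big\rceil,\qquad w=\frac{\gamma^3}{2n^3e^\eps},\qquad r=2s-1 .
\]

\subsection{Bounding the information about one record}

We need an i.i.d.\ version of Lemma~\ref{lem:list}. We state it for lists of \emph{individuals}, several of whom may hold the same record.

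\begin{lemma}\label{lem:iidlist}
Let $\mu$ be a distribution over a finite set $\Omega$, and let $v:\Omega\to\X$. Draw $\omega_1,\dots,\omega_n\leftarrow\mu$ independently, and $y\leftarrow\M(v(\omega_1),\dots,v(\omega_n))$. If $L(y)\subseteq\Omega$ satisfies $\mu(L(y))\le w$ for every $y$, then
\[
\Pr[\exists i:\omega_i\in L(y)]\le\delta+4\gamma .
\]
\end{lemma}

\begin{proof}
Let $\D$ be the law of $x_i=v(\omega_i)$, let $S=(x_1,\dots,x_n)$, and let
\[
H(y)=\{x:\mu(L(y)\cap v^{-1}(x))>(\gamma/n)\D(x)\}.
\]
Then $\D(H(y))\le nw/\gamma$. Given $S$ and $y$, if $x_i\notin H(y)$ then $\omega_i\in L(y)$ with probability at most $\gamma/n$. So it suffices to show that $\alpha=\Pr[\exists i:x_i\in H(y)]$ is at most $\delta+3\gamma$.

Let $N=\lceil n^2e^\eps/\gamma\rceil$ and draw $C\leftarrow\D^N$. Run $\M$ on the entries of $C$ at $n$ independent uniform positions. If between $1$ and $n$ positions of $C$ hold a member of $H(y)$, the attacker outputs the first such member. Otherwise it abstains. For fixed $C$ the input is i.i.d.\ and the baseline is at most $n^2/N$. So the attacker succeeds with probability at most $\delta+\gamma$.

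The $n$ positions are distinct except with probability $\gamma$. Given distinct positions, the input has law $\D^n$, and the other entries of $C$ are independent of the input and of $y$. One of them lies in $H(y)$ with probability at most $Nnw/\gamma\le\gamma$. If none does and $H(y)$ contains an input record, the attacker succeeds. Hence $\alpha-2\gamma\le\delta+\gamma$.
\end{proof}

For $U\in\X^t$, let $P(y|U)$ be the average of $\M(y|U_I)$ over all $n$-subsets $I\subseteq[t]$. Fix a distribution $Q$ over $\X$. For $G\subseteq[t]$, let $\E_G$ be the operator that averages a function of $U$ over independent draws from $Q$ in the coordinates of $G$. We write $\E_i$ for $\E_{\{i\}}$.

\begin{lemma}\label{lem:one}
There is a number $\Lambda\ge1$, independent of $Q$, with $\ln\Lambda=r\big(\eps+O(\log(n/\eta))\big)$, such that for $U\leftarrow Q^t$ and $y\leftarrow P(\cdot|U)$,
\[
\Pr\big[\exists i:P(y|U)>\Lambda\,\E_iP(y|U)\big]\le\rho,\qquad\text{where }\rho=\frac{3n\delta}{s}+20n\gamma .
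\]
\end{lemma}

The attack in the proof uses a distribution with many common records and a few rare ones. Here we rely on the fact that Definition~\ref{def:narc} still protects the rare records when common ones are present.

\begin{proof}
Let
\[
N=\lceil2n/w\rceil\ge t,\qquad \Lambda_1=2(tN)^r/\gamma,\qquad \Lambda_2=2t^{r+1}/\gamma,\qquad \Lambda=\Lambda_1\Lambda_2 .
\]
Call $G\subseteq[t]$ \emph{exposed in $(U,y)$} if $1\le|G|\le r$ and $P(y|U)>\Lambda_1\E_GP(y|U)$. Fix $y$ and the coordinates outside $G$. By Markov's inequality, fresh draws in the coordinates of $G$ make it exposed with probability at most $1/\Lambda_1$.

Generate $y$ by choosing a uniform $n$-subset $I$ and running $\M(U_I)$. Let $G$ contain each element of $I$ independently with probability $p=s/n$. We first prove that
\begin{equation}\label{eq:exposed}
\Pr[G\text{ is exposed in }(U,y)]\le\delta+6\gamma .
\end{equation}

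\emph{The attack.} Draw $B\leftarrow Q^t$ and $C\leftarrow Q^N$. Let $\Omega$ be the disjoint union of $[t]$ and $[N]$, with records given by $B$ and $C$ respectively. Let $\mu$ spread mass $1-p$ uniformly on $[t]$ and mass $p$ uniformly on $[N]$.

A \emph{candidate} is a set $G'\subseteq[t]$ with $1\le|G'|\le r$, together with an injection $\phi:G'\to[N]$. There are at most $2(tN)^r$ candidates. Let $U^{G',\phi}$ be $B$ with each entry $i\in G'$ replaced by $C_{\phi(i)}$. Say that the candidate \emph{passes} if $G'$ is exposed in $(U^{G',\phi},y)$. Let $L(y)$ be the image of $\phi$ for the first passing candidate, or the empty set if none passes. Then $\mu(L(y))\le r/N\le w$. By Lemma~\ref{lem:iidlist}, applied for each $B$ and $C$, the list $L(y)$ contains a sampled individual with probability at most $\delta+4\gamma$.

\emph{Its analysis.} Up to statistical distance $\gamma$, the sampled individuals can be generated as follows. Draw $j\leftarrow\mathrm{Bin}(n,p)$, a uniform $(n-j)$-subset $I_0\subseteq[t]$, and a uniform $j$-subset $J\subseteq[N]$. In this experiment, also choose a uniform $j$-subset $G\subseteq[t]\setminus I_0$ and a uniform bijection $\phi:G\to J$. Then $(U^{G,\phi},I_0\cup G,G,y)$ has the same law as $(U,I,G,y)$ in~\eqref{eq:exposed}.

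Given $I_0$ and $J$, the entries of $C$ outside $J$ are independent of $B$ and $y$. So each candidate whose image avoids $J$ passes with probability at most $1/\Lambda_1$, and with probability at least $1-\gamma$ none of them passes. If none of them passes and $G$ is exposed, then $L(y)$ meets $J$. This proves~\eqref{eq:exposed}.

\emph{From sets to single records.} Let $\mathcal E$ be the event that $\E_{G'}P(y|U)>\Lambda_2\E_iP(y|U)$ for some $i\in G'\subseteq[t]$ with $|G'|\le r$. Fix $i$ and $G'$, and condition on $U_{-i}$. Then $y$ has law $\E_iP(\cdot|U)$, and $\E_{G'}P(\cdot|U)$ is a fixed probability distribution. So the inequality holds with probability at most $1/\Lambda_2$. A union bound gives $\Pr[\mathcal E]\le\gamma$.

Call $i$ \emph{bad} if $P(y|U)>\Lambda\E_iP(y|U)$. Outside $\mathcal E$, every set of size at most $r$ that contains a bad index is exposed. Fix $(U,I,y)$ outside $\mathcal E$ with a bad $i\in I$. The random set $G$ contains $i$ and has size at most $r$ with probability
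\[
p\cdot\Pr[\mathrm{Bin}(n-1,p)\le2s-2]\ge p/3 .
\]
For $s\ge2$ this is Markov's inequality, and for $s=1$ it follows from $(1-1/n)^{n-1}\ge1/e$. By~\eqref{eq:exposed}, the set $I$ contains a bad index with probability at most $\gamma+(3n/s)(\delta+6\gamma)$.

Finally, given $I$, an entry $U_i$ with $i\notin I$ is independent of $U_{-i}$ and $y$. So $i$ is bad with probability at most $1/\Lambda\le\gamma/t$. Summing these bounds proves the lemma.
\end{proof}

\subsection{Privacy for a known distribution}

Lemma~\ref{lem:one} concerns typical datasets, while pure DP constrains all of them. We first prune $P$ until the bound of the lemma holds for the pruned function itself. Randomized response then suffices.

\begin{lemma}\label{lem:known}
Let $\eps'=\ln(1+\Lambda t^2/\gamma^2)$. For every $Q$ there are a function $A_Q(y|U)\ge0$ and a set $\cG_Q$ of pairs $(U,y)$ such that:
\begin{enumerate}
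\item $\sum_yA_Q(y|U)\le1$ and $A_Q(y|U)\le\max_S\M(y|S)$.
\item $A_Q(y|U)\le e^{\eps'}A_Q(y|U')$ whenever $U$ and $U'$ differ in one entry.
\item $A_Q(y|U)\ge(1-\gamma)P(y|U)$ for all $(U,y)\in\cG_Q$.
\item $\Pr[(U,y)\in\cG_Q]\ge1-\rho-\gamma$ for $U\leftarrow Q^t$ and $y\leftarrow P(\cdot|U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=\gamma/t$. Start with the set $\cG_Q$ of all pairs $(U,y)$ such that $P(y|U)\le\Lambda\E_iP(y|U)$ for every $i$. At any time, let $f_y(U)=P(y|U)$ if $(U,y)\in\cG_Q$, and $f_y(U)=0$ otherwise.

A \emph{line} in direction $i$ consists of the pairs with a given $y$ and a given $U_{-i}$. While some line in some direction $i$ meets $\cG_Q$ and has $\E_if_y<\theta\,\E_iP(y|\cdot)$, remove that line from $\cG_Q$. Each line is removed at most once, and its removal loses at most a $\theta$ fraction of its total probability. The lines in each direction partition the pairs, so the total loss is at most $t\theta=\gamma$. With Lemma~\ref{lem:one}, this gives Item~4. When the process stops,
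\begin{equation}\label{eq:self}
f_y\le(\Lambda/\theta)\,\E_if_y\qquad\text{on all of }\X^t,\text{ for every }i\text{ and }y.
\end{equation}

Let $T_i=(1-\theta)\mathrm{Id}+\theta\E_i$, and define $A_Q(y|\cdot)=T_1\cdots T_tf_y$. This averages $f_y$ over a random dataset whose law does not depend on $y$, which gives Item~1. Item~3 holds since $(1-\theta)^t\ge1-\gamma$.

For Item~2, fix $i$ and let $g=(\prod_{j\ne i}T_j)f_y$. The operators $T_j$ preserve pointwise inequalities and commute with each other and with $\E_i$. So~\eqref{eq:self} gives $g\le(\Lambda/\theta)\E_ig$, and therefore
\[
\theta\,\E_ig\;\le\;T_ig\;\le\;(\Lambda/\theta+\theta)\,\E_ig .
\]
Since $\E_ig$ does not depend on entry $i$, changing that entry changes $A_Q(y|\cdot)=T_ig$ by a factor of at most $1+\Lambda/\theta^2$.
\end{proof}

\subsection{Privacy for an unknown distribution}

Learning $\D$ could take about $|\X|$ samples. We need less: a distribution $Q$ under which the $t$ records at hand look typical. Given a prior on $\D$, a short additional sample provides one.

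\begin{lemma}\label{lem:pin}
Let $\pi$ be a finitely supported prior on distributions over $\X$, and let $a=\lceil t\ln|\X|/\gamma^2\rceil$. There are an integer $b\le at$ and distributions $Q_V$, for $V\in\X^b$, with the following property. If $\D\leftarrow\pi$ and $(V,U)\leftarrow\D^b\times\D^t$, then $(V,U)$ is within statistical distance $\gamma$ of $(V,U')$, where $U'\leftarrow Q_V^t$.
\end{lemma}

\begin{proof}
Let $x_1,x_2,\dots$ be i.i.d.\ from $\D\leftarrow\pi$, and let $h_j$ be the entropy, in nats, of $x_{j+1}$ given $x_1,\dots,x_j$. By exchangeability, $\ln|\X|\ge h_0\ge h_1\ge\dots\ge0$. So some $b\in\{0,t,\dots,(a-1)t\}$ has $h_b-h_{b+t}\le\ln|\X|/a$.

Let $Q_V$ be the law of $x_{b+1}$ given $(x_1,\dots,x_b)=V$, chosen arbitrarily if $V$ has probability zero. The Kullback--Leibler divergence of $(V,U)$ from $(V,U')$ is $\sum_{j=0}^{t-1}(h_b-h_{b+j})\le\gamma^2$. Apply Pinsker's inequality.
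\end{proof}

The distribution $Q_V$ may reveal $V$ completely. However, all typical choices of $V$ lead to nearly the same output probabilities. So we use many independent choices and, for each output, discount the few that favor it most. Let
\[
j_0=\lceil\log(|\X|^n/\gamma)\rceil+1,\qquad \kappa=\lceil j_0/\gamma\rceil,\qquad
\lambda_j=\frac{\min\{1,2^{j-j_0}\}}{\kappa},\qquad \nu(y)=\frac{1}{|\X|^{n}}\sum_{S\in\X^n}\M(y|S).
\]

\begin{algo}[Mechanism $\M_\pi$]\label{alg}\rm
The input consists of $m=t+\kappa at$ records.
\begin{enumerate}
\item Take disjoint blocks $U\in\X^t$ and $V_1,\dots,V_\kappa\in\X^b$ at fixed positions of the input.
\item For each $y\in\Y$, sort the $\kappa$ numbers $A_{Q_{V_j}}(y|U)$ as $A_{(1)}(y)\ge\dots\ge A_{(\kappa)}(y)$, and let $F(y)=\sum_j\lambda_jA_{(j)}(y)$.
\item Output each $y$ with probability $(1-2\gamma)F(y)+\gamma\nu(y)$, and output a new symbol $\bot$ with the remaining probability.
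\end{enumerate}
\end{algo}

Since $\lambda_j\le1/\kappa$, we have $\sum_yF(y)\le1$. So the mechanism is well defined, and it outputs $\bot$ with probability at least $\gamma$.

\begin{lemma}\label{lem:alg}
$\M_\pi$ is pure $\eps'$-DP, and $\E_{\D\leftarrow\pi}\TV(\M_\pi(\D^m),\M(\D^n))\le\rho+6\gamma$.
\end{lemma}

\begin{proof}
\emph{Privacy.} The probability of $\bot$ changes by a factor of at most $1/\gamma\le e^{\eps'}$. A change in $U$ changes each of the $\kappa$ numbers, and hence each $A_{(j)}(y)$, by a factor of at most $e^{\eps'}$.

A change in one of the other blocks alters only one of the $\kappa$ numbers. The new sorted values satisfy $A'_{(j)}(y)\le A_{(j-1)}(y)$ for $j\ge2$, and $A'_{(1)}(y)\le|\X|^n\nu(y)$. Since $\lambda_j\le2\lambda_{j-1}$ and $\lambda_1\le\gamma|\X|^{-n}$, we get $F'(y)\le2F(y)+\gamma\nu(y)$. So the probability of $y$ at most doubles.

\emph{Accuracy.} Fix an input, and let $g(y)$ be the number of indices $j$ with $(U,y)\in\cG_{Q_{V_j}}$. Then $A_{(j)}(y)\ge(1-\gamma)P(y|U)$ for all $j\le g(y)$. The mechanism therefore outputs $y$ with probability at least
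\[
(1-2\gamma)(1-\gamma)\frac{(g(y)-j_0)_+}{\kappa}P(y|U)\ge\Big(\frac{g(y)}{\kappa}-4\gamma\Big)P(y|U).
\]
So its output law is within distance $1-\E_{y\leftarrow P(\cdot|U)}[g(y)/\kappa]+4\gamma$ of $P(\cdot|U)$.

Now average over $\D\leftarrow\pi$ and the input. By Lemmas~\ref{lem:known} and~\ref{lem:pin}, $\E[g(y)/\kappa]\ge1-\rho-2\gamma$. For fixed $\D$, the average of $P(\cdot|U)$ is the law of $\M(\D^n)$. Convexity of statistical distance completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
The pure $\eps'$-DP mechanisms from $\X^m$ to $\Y\cup\{\bot\}$ form a compact convex set. For each $\D$, the error $\TV(\M'(\D^m),\M(\D^n))$ is convex and continuous in $\M'$. Neither $m$ nor $\eps'$ depends on $\pi$. So by Lemma~\ref{lem:alg} and the minimax theorem, for any finite set of distributions, some mechanism has error at most $\rho+6\gamma\le3n\delta/s+\eta$ on all of them. By compactness, one mechanism achieves this for every $\D$. The stated bounds on $m$ and $\eps'$ follow from their definitions.

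Let $s=1$ and $\eps\ge1$, and put $q=\lceil2e^{\eps'-\eps}\rceil=\mathrm{poly}(n/\eta)$. Take $qm$ records, and run $\M'$ on $m$ of them chosen at random without replacement. The output law on i.i.d.\ data is unchanged. By amplification by subsampling \cite{BBG18}, the privacy parameter becomes $\ln(1+(e^{\eps'}-1)/q)\le\ln(1+e^\eps/2)\le\eps$.

For the converse, consider a pure $\eps$-DP mechanism run on $S\leftarrow\D^n$. By Bayes' rule, $\Pr[x_i=z\mid y,S_{-i}]\le e^\eps\D(z)$ for every $z$. Let $\psi(u)=1-(1-\min\{u,1\})^n$, which is concave with $\psi(0)=0$. Revealing the records one at a time gives
\[
\Pr[z\in S\mid y]\le\psi(e^\eps\D(z))\le e^\eps\psi(\D(z))=e^\eps\Pr[z\in T].
\]
Take $z=\A(y)$ and average over $y$.
\end{proof}

\appendix

\section{A resilient mechanism that is expensive to make private}

We prove Theorem~\ref{thm:tight}. For $2\le j\le n$, let $a_j=(1,j,\dots,j^{s-1})\in\mathbb F_q^s$. Any $s$ of these vectors are linearly independent. The mechanism $\M$ draws independent uniformly random functions $h_2,\dots,h_n:\X\to\mathbb F_q$, and outputs them together with
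\[
u=x_1+\sum_{j=2}^nh_j(x_j)\,a_j .
\]
The first record is masked as soon as $s$ other records are unpredictable. Under an i.i.d.\ distribution, it is unlikely that the first record is unpredictable while almost all the others are predictable. Differential privacy, in contrast, must protect $x_1$ when all the others are known.

\paragraph{Resiliency.}
Fix $\D$ and a deterministic attacker. Call $x$ \emph{light} if $\D(x)\le q^{-4}=e^{-\eps}$. Every $e^{-\eps}$-rare answer is light. By Lemma~\ref{lem:rare}, it suffices to show that $z$ is a light record of $S$ with probability at most $2s/n$.

For $j\ge2$, fix the functions and all records except $x_j$. The output, and hence $z$, then takes at most $q$ values. So $z$ is light and equal to $x_j$ with probability at most $q^{-3}$.

Now consider $x_1$. If the light points have total mass at most $1/q$, then $x_1$ is light with probability at most $1/q$. Otherwise, $\D$ conditioned on being light gives each point probability at most $q^{-3}$. By symmetry, the probability that $x_1$ is light and at most $s$ records in total are light is at most $s/n$.

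It remains to condition on a set of light positions that contains position $1$ and at least $s$ others. The records remain independent. For each of $s$ such other positions $j$, the leftover hash lemma \cite{ILL89} shows that $(h_j,h_j(x_j))$ is within distance $\frac12\sqrt{q\cdot q^{-3}}=\frac1{2q}$ of $h_j$ paired with an independent uniform field element. After these $s$ replacements, $u$ is uniform and the output is independent of $x_1$. So $z=x_1$ with conditional probability at most $q^{-3}+s/(2q)\le s/q$.

In total, the probability is at most $s/n+s/q+nq^{-3}\le2s/n$, since $q\ge2n$.

\paragraph{The lower bound.}
Let $N=10m^2$, draw $v_1,\dots,v_N\in\X$ independently and uniformly, and let $\D$ be the law of $v_i$ for a uniform $i\in[N]$. Say that an output $(h_2,\dots,h_n,u)$ \emph{points to} $i$ if
\[
u=v_i+\sum_{j=2}^nh_j(v_{i_j})\,a_j\qquad\text{for some }i_2,\dots,i_n\in[N]\setminus\{i\}.
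\]
The output of $\M$ points to some index with probability at least $1-n/N\ge0.9$. So the output of $\M'$ does so with probability at least $0.4$. The $m$ indices sampled for $\M'$ are distinct except with probability $0.05$.

Fix distinct sampled indices. For each $i$, given the output and $(v_{i'})_{i'\ne i}$, at most $N^{n-1}$ values of $v_i$ make the output point to $i$. If $i$ was not sampled, the output is independent of $v_i$, so it points to $i$ with probability at most $N^{n-1}q^{-s}$. If $i$ was sampled, compare with the run in which that input record is replaced by $0$. By privacy, the probability is at most $e^{\eps'}N^{n-1}q^{-s}+\frac1{10m}$. Summing over $i$ gives
\[
0.35\le e^{\eps'}N^nq^{-s}+0.1 .
\]
Thus $\eps'\ge s\ln q-n\ln N-\ln4$. Since $s\ln q=\delta n\eps/8$, the theorem follows. \qed

\end{document}
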